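# On convergence and parameter selection of EM and DA-EM for Gaussian mixtures: a short proof by moment matching

Claude

*Autonomous unpublished manuscript*

**Keywords:** EM algorithm; Deterministic annealing EM (DA-EM); Gaussian mixtures; Self-annealing; Jacobian matrix; Moment matching

## Abstract

The deterministic annealing EM (DA-EM) algorithm for Gaussian mixtures has an unwanted fixed point at which all posterior probabilities are equal. Yu, Chaomurilige and Yang computed the Jacobian matrix of the algorithm. They deduced a lower bound that the annealing parameter must satisfy if this point is not to be asymptotically stable, and showed that EM always satisfies it. In this paper, we give a short proof of all these results, for any number $c\ge2$ of components and any data set with nonsingular sample covariance. The M-step says that each component matches the weighted data on polynomials of degree at most two. Differentiating this one identity gives the Jacobian matrix already in factored form, with no derivative of a determinant or an inverse matrix to compute. We also show that the fixed point is unstable above the bound, and that it is never asymptotically stable for EM.

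## 1. Introduction

The EM algorithm of Dempster et al. [1] is the usual way to fit a Gaussian mixture, and its result depends on where it starts. Ueda and Nakano [2] introduced DA-EM to reduce this dependence. It tempers the posterior probabilities by an exponent $\beta$, which is gradually raised to 1. If $\beta$ is too small, all components can collapse to the mass center of the data. Figueiredo and Jain [3] observed that EM itself tends to leave the collapsed state after a small perturbation, a behavior called self-annealing.

The collapsed state has been studied in several models. Rose et al. [4] found its critical temperature when only the centers are fitted. Bonnaire et al. [5] linearized the iteration for equally weighted spherical components with regularized variances. Fukumizu et al. [6] showed that coincident components produce lines of critical points of the likelihood, and gave conditions for them to be local maxima or saddle points.

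For DA-EM with free weights, means and covariances, Yu et al. [7] obtained three theorems: a formula for the Jacobian matrix with respect to the posterior probabilities, a lower bound $1/\lambda_{\max}$ for $\beta$, and the inequality $\lambda_{\max}\ge1$. Theirs is the only proof of these statements that we know. It differentiates the means, covariances, determinants and inverses and collects the resulting terms. It then verifies a Gram factorization by trace identities, and computes a second Gram matrix block by block. More recently, Boïté et al. [8] also differentiated the EM step parameter by parameter, for a different purpose.

In this paper, we replace these calculations by one observation. The derivative of the logarithm of a component is a quadratic polynomial, and the M-step tells us its inner product with every quadratic polynomial. We can therefore read it off in an orthonormal basis.

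The ingredients are classical. That the M-step matches moments in an exponential family is found in Sundberg [9] and Dempster et al. [1]; see also Kunstner et al. [10]. Our differentiation is a form of the fact that the Fisher information is the derivative of the mean parameter with respect to the natural parameter, which underlies the convergence rate formula in [1]. Hermite polynomials and their reproducing kernels are standard [11]. Our contribution is to apply these ideas to a single unnormalized component, so that its weight, mean and covariance are handled together and no information matrix has to be formed or inverted. No result of the cited works is assumed.

Section 2 recalls the algorithms. Section 3 proves the results of [7], with their original numbering, and then shows that the bound is sharp. Section 4 works out two examples, and Section 5 concludes.

## 2. The EM and DA-EM iterations for Gaussian mixtures

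Let $x_1,\dots,x_n\in\mathbb R^s$ have mean $\bar x$ and covariance $S=\frac1n\sum_k(x_k-\bar x)(x_k-\bar x)^T$. Throughout, $c\ge2$ and $\beta>0$ are fixed and $S$ is nonsingular. Without the last assumption the algorithms are undefined. We write $f(x\mid\mu,\Sigma)$ for the Gaussian density and $|\cdot|$ for the Euclidean norm.

Given $z=[z_{ik}]_{c\times n}$, the M-step computes

$$
\alpha_i=\frac1n\sum_k z_{ik},\qquad
\mu_i=\frac1{n\alpha_i}\sum_k z_{ik}x_k,\qquad
\Sigma_i=\frac1{n\alpha_i}\sum_k z_{ik}(x_k-\mu_i)(x_k-\mu_i)^T. \tag{1}
$$

Put $f_i(x)=f(x\mid\mu_i,\Sigma_i)$ and $d_i=\alpha_if_i$. The E-step replaces $z$ by $\theta(z)$, where

$$
\theta_{ik}(z)=\frac{d_i(x_k)^\beta}{\sum_{j=1}^c d_j(x_k)^\beta}. \tag{2}
$$

DA-EM at parameter $\beta$ iterates $\theta$, and EM is the case $\beta=1$.

The map $\theta$ is smooth on the open set $U\subset\mathbb R^{c\times n}$ where all $\alpha_i$ are positive and all $\Sigma_i$ are positive definite. Since $S$ is nonsingular, $U$ contains every matrix with positive entries, so the iteration stays in $U$. Posterior probabilities form the set $\Psi$ of nonnegative matrices whose columns sum to 1. As in [7], we use the first $c-1$ rows as coordinates on $\Psi$.

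Let $z^*=[c^{-1}]_{c\times n}$. At this point $(\alpha_i,\mu_i,\Sigma_i)=(1/c,\bar x,S)$ for all $i$, so $\theta(z^*)=z^*$. A fixed point is *stable* if orbits starting close enough to it stay in any prescribed neighborhood of it, and *unstable* otherwise. It is *asymptotically stable* if it is stable and all orbits starting close enough converge to it. Following [7], self-annealing means that $z^*$ is not asymptotically stable for EM.

## 3. Convergence theorems and parameter selection based on moment matching

Let $\mathcal P$ be the space of polynomials on $\mathbb R^s$ of degree at most two. The M-step is the statement that

$$
\int p(x)\,d_i(x)\,dx=\frac1n\sum_k z_{ik}\,p(x_k)\qquad\text{for all }p\in\mathcal P. \tag{3}
$$

Indeed, (1) says this for $p=1$ and for the entries of $x$ and $(x-\mu_i)(x-\mu_i)^T$, and these span $\mathcal P$.

The polynomials $1,\ t,\ (t^2-1)/\sqrt2$ are orthonormal for the standard normal law on $\mathbb R$. By independence of the coordinates,

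$$
1,\qquad y_a,\qquad y_ay_b\ \ (a<b),\qquad (y_a^2-1)/\sqrt2
$$

form an orthonormal basis of $\mathcal P$ for the standard normal law on $\mathbb R^s$. List them in a column vector $h(y)$. Multiplying out gives

$$
\begin{aligned}
2\,h(y)^Th(w)&=2+2y^Tw+\sum_{a,b}(y_ay_b-\delta_{ab})(w_aw_b-\delta_{ab})\\
&=(1+y^Tw)^2-|y|^2-|w|^2+s+1.
\end{aligned} \tag{4}
$$

We can now obtain the Jacobian matrix at an arbitrary point.

**Theorem 1.** *Let $z\in\Psi\cap U$. Put $y_{ik}=\Sigma_i^{-1/2}(x_k-\mu_i)$ and*

$$
(H_i)_{kr}=(1+y_{ik}^Ty_{ir})^2-|y_{ik}|^2-|y_{ir}|^2+s+1.
$$

*In the coordinates of $\Psi$, for $i\le c$, $j\le c-1$ and $k,r\le n$,*

$$
\frac{\partial\theta_{ik}}{\partial z_{jr}}
=\frac{\beta\,\theta_{ik}}{2n}\left[\frac{\delta_{ij}-\theta_{jk}}{\alpha_j}(H_j)_{kr}-\frac{\delta_{ic}-\theta_{ck}}{\alpha_c}(H_c)_{kr}\right]. \tag{5}
$$

**Proof.** First let all entries of $z$ vary freely in $U$. The function $\log d_i$ is a polynomial in $\mathcal P$ whose coefficients are smooth functions of row $i$ alone. Hence $q=\partial\log d_i/\partial z_{ir}$ also lies in $\mathcal P$. Differentiating (3) with $p$ fixed gives

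$$
\int p\,q\,f_i\,dx=\frac{p(x_r)}{n\alpha_i}\qquad\text{for all }p\in\mathcal P. \tag{6}
$$

We may differentiate under the integral because, locally in $z$, the derivative of the integrand is bounded by a polynomial times a fixed Gaussian.

The entries of $h(\Sigma_i^{-1/2}(x-\mu_i))$ form an orthonormal basis of $\mathcal P$ for the density $f_i$. By (6), the coefficient vector of $q$ in this basis is $h(y_{ir})/(n\alpha_i)$. Thus, by (4),

$$
\frac{\partial\log d_i(x_k)}{\partial z_{ir}}=q(x_k)=\frac{h(y_{ik})^Th(y_{ir})}{n\alpha_i}=\frac{(H_i)_{kr}}{2n\alpha_i}.
$$

By (2), $\partial\theta_{ik}/\partial\log d_j(x_k)=\beta\theta_{ik}(\delta_{ij}-\theta_{jk})$. On $\Psi$, raising $z_{jr}$ lowers $z_{cr}$ by the same amount, so the chain rule gives (5). □

At $z^*$ the formula becomes block diagonal. Put $y_k=S^{-1/2}(x_k-\bar x)$, and let vec stack the columns of a matrix.

**Lemma 1.** *The Jacobian matrix of $\theta$ at $z^*$, in the coordinates of $\Psi$, is*

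$$
J=\beta\,I_{c-1}\otimes\frac{A^TA}{2n},\qquad
A=\begin{bmatrix}
\sqrt2&\cdots&\sqrt2\\
\sqrt2\,y_1&\cdots&\sqrt2\,y_n\\
\operatorname{vec}(y_1y_1^T-I)&\cdots&\operatorname{vec}(y_ny_n^T-I)
\end{bmatrix}.
$$

**Proof.** At $z^*$ we have $\theta_{ik}=\alpha_i=1/c$, and every $H_i$ equals $A^TA$ by the first line of (4). For $i,j\le c-1$, (5) therefore reduces to $\beta\delta_{ij}(A^TA)_{kr}/(2n)$. □

Let $\lambda_{\max}$ be the largest eigenvalue of $A^TA/(2n)$, or equivalently of $AA^T/(2n)$. It is positive because $A\ne0$, and it depends only on the data. By Lemma 1, $J$ is symmetric and positive semidefinite, so its spectral radius and its operator norm both equal $\beta\lambda_{\max}$. This gives the rule for selecting $\beta$.

**Theorem 2.** *If $\beta<1/\lambda_{\max}$, then $z^*$ is an asymptotically stable fixed point of DA-EM. Equivalently, $\beta\ge1/\lambda_{\max}$ is necessary for $z^*$ not to be asymptotically stable.*

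**Proof.** Let $u$ and $u^+$ be the coordinate vectors of $z-z^*$ and $\theta(z)-z^*$. Then

$$
u^+=Ju+o(|u|). \tag{7}
$$

Choose $\eta$ with $\beta\lambda_{\max}<\eta<1$. By (7), $|u^+|\le\eta|u|$ on a small ball about 0. Orbits starting in this ball stay in it and converge geometrically to 0. □

We next turn to self-annealing.

**Theorem 3.** *The spectral radius of $J$ is at least $\beta$; that is, $\lambda_{\max}\ge1$. Moreover, $z^*$ is not asymptotically stable for EM.*

**Proof.** Let $\mathbf 1$ be the all-ones vector and $e_1$ the first unit vector. Since $\sum_ky_k=0$ and $\sum_k(y_ky_k^T-I)=0$, we have $A\mathbf 1=\sqrt2\,n\,e_1$. Hence $A^TA\mathbf 1=2n\mathbf 1$, so $\lambda_{\max}\ge1$.

Now let $\beta=1$ and $z_{ik}=\pi_i$ for all $k$, where $\pi$ is any positive probability vector. Then $d_i=\pi_if(\cdot\mid\bar x,S)$, so $\theta(z)=z$. Thus there are other fixed points arbitrarily close to $z^*$, and their orbits do not converge to $z^*$. □

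This completes the proof of Theorems 1–3 and Lemma 1 of [7]. Theorem 3 of [7] is the first assertion above, which checks only a necessary condition for self-annealing. The second assertion is the property itself. The fixed points used to prove it correspond to the critical lines of Fukumizu et al. [6].

Those fixed points differ from $z^*$ only in their mixing weights, so Theorem 3 does not say that any orbit moves away from $z^*$. The following supplement, which is not needed for the results of [7], gives conditions under which this happens.

**Theorem 4.**

(a) *We have*

$$
\lambda_{\max}=\max_{0\ne p\in\mathcal P}\ \frac{\frac1n\sum_kp(x_k)^2}{\int p(x)^2f(x\mid\bar x,S)\,dx}. \tag{8}
$$

(b) *If $\beta>1/\lambda_{\max}$, then $z^*$ is unstable.*

(c) *If some one-dimensional projection of the data has nonzero skewness, or kurtosis greater than 3, then $\lambda_{\max}>1$ and $z^*$ is unstable for EM.*

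**Proof.** (a) Let $B$ have columns $h(y_k)$. By (4), $A^TA=2B^TB$, so $\lambda_{\max}$ is the largest eigenvalue of $BB^T/n$. For $p(x)=v^Th(S^{-1/2}(x-\bar x))$, the ratio in (8) is the Rayleigh quotient $v^TBB^Tv/(n|v|^2)$.

(b) We use the standard cone argument. Let $\rho=\beta\lambda_{\max}>1$, let $P$ be the orthogonal projection onto the $\rho$-eigenspace of $J$, and put $Q=I-P$. Then $\rho'=\|JQ\|<\rho$. Choose $\varepsilon>0$ with $\rho-2\varepsilon>\max(1,\rho'+2\varepsilon)$. By (7), there is a ball about 0 on which $|u^+-Ju|\le\varepsilon|u|$. If $u$ lies in this ball and $|Qu|\le|Pu|$, then $|u|\le2|Pu|$, and so

$$
|Pu^+|\ge(\rho-2\varepsilon)|Pu|,\qquad |Qu^+|\le(\rho'+2\varepsilon)|Pu|\le|Pu^+|.
$$

Start from any nonzero $u$ with $Qu=0$, however small. By induction, $|Pu|$ grows geometrically until the orbit leaves the ball.

(c) Let $\ell(x)$ be the projection, standardized to have sample mean 0 and variance 1. Its skewness $\gamma$ and kurtosis $\kappa$ are its third and fourth sample moments. For $p=\ell+t\ell^2$, the ratio in (8) is $(1+2t\gamma+t^2\kappa)/(1+3t^2)$. This exceeds 1 for some $t$ if $\gamma\ne0$ or $\kappa>3$. Now apply (b) with $\beta=1$. □

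## 4. Numerical examples

The bound $1/\lambda_{\max}$ can be evaluated by hand in the following two cases.

**Example 1.** Let $s=1$, and let the data have skewness $\gamma$ and kurtosis $\kappa$. Then

$$
\frac{BB^T}{n}=\begin{bmatrix}1&0&0\\0&1&\gamma/\sqrt2\\0&\gamma/\sqrt2&(\kappa-1)/2\end{bmatrix},
\qquad
\lambda_{\max}=\frac{\kappa+1+\sqrt{(\kappa-3)^2+8\gamma^2}}4 .
$$

If $\gamma=0$ and $\kappa\le3$, as for the data $-1,0,1$, then $\lambda_{\max}=1$. Thus the inequality of Theorem 3 cannot be improved. For such data, $z^*$ is asymptotically stable at every $\beta<1$.

**Example 2.** Let the data sit at three non-collinear points of the plane, in positive proportions $\pi_1,\pi_2,\pi_3$, and let $y_1,y_2,y_3$ be the standardized points. The $3\times3$ matrix with rows $\sqrt{\pi_a}\,(1,y_a^T)$ is orthogonal, so $1+y_a^Ty_b=\delta_{ab}/\pi_a$. By (4), the nonzero eigenvalues of $A^TA/(2n)$ are those of the $3\times3$ matrix with entries

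$$
\frac{\pi_b}2\left(\frac{\delta_{ab}}{\pi_a^2}-\frac1{\pi_a}-\frac1{\pi_b}+5\right).
$$

For $\pi=(0.1,0.7,0.2)$ they are $1$ and $(47\pm\sqrt{319})/14$, so $1/\lambda_{\max}\approx0.216$. For comparison, Yu et al. [7, Fig. 4(d)] report $0.218$ for three widely separated Gaussian clusters in $\mathbb R^3$ with these proportions.

## 5. Conclusions

The Jacobian matrix of DA-EM for Gaussian mixtures follows from one differentiation of the moment identity (3), and its Gram factorization is an orthonormal expansion. The parameter bound and the self-annealing theorem of Yu et al. then take a few lines each. For data with nonsingular covariance, the equal posterior probabilities are asymptotically stable when $\beta<1/\lambda_{\max}$ and unstable when $\beta>1/\lambda_{\max}$, and they are never asymptotically stable when $\beta=1$. These statements are local and concern a fixed $\beta$. They do not describe the clustering reached by an orbit that leaves a neighborhood of $z^*$.
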